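# A short proof of adaptive optimality for a test on mixing-components

Claude

*Autonomous unpublished manuscript*

**Summary:** Two independent samples of size $n$ are drawn from mixtures with the same known varying weights, and one tests whether their bounded mixing-components coincide. Suppose that the Gram matrix of the weights is uniformly invertible and that the differences between components have an unknown Besov smoothness $s\in[s_\star,s^\star]$, with $\frac14<s_\star<s^\star$. Autin and Pouet showed that the adaptive minimax rate is then $(n/\sqrt{\ln\ln n})^{-2s/(4s+1)}$ and that a wavelet test attains it. We give a short self-contained proof of their upper and lower bounds, with explicit constants, for every bounded compactly supported wavelet basis. One stopped martingale controls both errors of the test.

**Key words:** Adaptation, Besov spaces, martingales, minimax testing, mixture models, U-statistics, wavelets.

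*Mathematics Subject Classification:* 62G10, 62G20, 60E15.

## 1 Introduction

In nonparametric testing, ignoring the smoothness of the alternative usually amounts to replacing the sample size $n$ by $nl_n$, where $l_n:=(\ln\ln n)^{-1/2}$. This was discovered by Spokoiny [14] for Gaussian white noise and established by Ingster [12] for tests of uniformity. Butucea and Tribouley [5] attained the same rate with two i.i.d. samples; see Kim [13] for recent results in $\mathbb L_1$-distance, based on another statistic. For mixtures with varying weights, Autin and Pouet treated known smoothness in [1] and unknown smoothness in [2]. The two theorems of [2] are the subject of this paper.

The main difficulty is in the upper bound. The test combines about $\ln n$ U-statistics, so each needs a Gaussian-type tail bound at deviations of order $\sqrt{\ln\ln n}$. In [2] this comes from a Berry–Esseen theorem for martingales and from expansions of fourth moments, while the power comes from the mean and variance estimates of [1]. Another route, taken by Fromont and Laurent [8] for one sample, is to apply an exponential inequality for degenerate U-statistics. Bickel and Ritov [3] gave an early inequality of this kind for i.i.d. variables. Those invoked in [8] are due to Houdré and Reynaud-Bouret [11] and to Giné, Latała and Zinn [9], and they rest on Talagrand's inequality for empirical processes.

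Our proof needs none of these tools. It starts from the Hilbert space identity

$$\Big\|\sum_i y_i\Big\|^2=\sum_{i\ne i'}\langle y_i,y_{i'}\rangle+\sum_i\|y_i\|^2. \tag{1.1}$$

The test statistic has the form of the middle term, the increments of its Doob martingale are governed by the left-hand side, and the last term has a deterministic bound. Hence the martingale has small increments for as long as it has not deviated. Stopping it at its first deviation and applying Markov's inequality gives the tail bound (Lemma 1). That bound covers only inner-product kernels and a limited range of deviations, so it is less general than those of [9, 11]. But it holds under the alternative as well as under the null hypothesis, and the variance of the statistic is never computed.

Several ingredients are borrowed. The martingale structure is already used in [2] and [11], and the exponential estimate is the classical one behind the inequality of Freedman [7]. Bounding the conditional variance of a martingale by the martingale itself is a device known from online learning and stochastic optimization (Dani, Hayes and Kakade [6], Harvey et al. [10]). Blanchard and Fermanian [4] control both errors through a two-sided bound on a similar statistic for i.i.d. samples. For the lower bound we follow the method of [12, 14]. The simplification over [2] consists in perturbing a uniform density, as in [12], so that the cross terms between levels vanish exactly.

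Section 2 describes the model and Section 3 the test. Theorems 1 and 2 are proved in Section 4. The only technical lemma is stated and proved in Section 5.

## 2 Set-up and testing problem

We keep the framework of [2]. The observations $Y_1,\dots,Y_n,Z_1,\dots,Z_n$ are independent real random variables, and $Y_i$ and $Z_i$ have the respective densities

$$f_i:=\sum_{l=1}^M\omega_l(i)p_l,\qquad g_i:=\sum_{l=1}^M\omega_l(i)q_l .$$

The *mixing-weights* $\omega(i):=(\omega_1(i),\dots,\omega_M(i))^\top$ are known probability vectors. The unknown *mixing-components* $\vec p=(p_l)$ and $\vec q=(q_l)$ lie in the set $\mathcal D(R)$ of densities whose $\mathbb L_2$-norm and $\mathbb L_\infty$-norm are at most $R$. The law of the observations is $\mathbb P_{\vec p,\vec q}$.

Fix a bounded scaling function $\phi$ and a wavelet $\psi$, both supported in $[-L,L)$. Thus $\{\phi_{jk},\psi_{j'k}:j'\ge j,\ k\in\mathbb Z\}$ is an orthonormal basis of $\mathbb L_2(\mathbb R)$ for each $j$, where $\phi_{jk}:=2^{j/2}\phi(2^j\cdot-k)$ and $\psi_{jk}$ is defined likewise. We use three standard facts:

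- at a given point and level, at most $2L+1$ of the $\phi_{jk}$ are nonzero, and the same holds for the $\psi_{jk}$;
- $\psi$ is bounded, being a finite combination of the $\phi_{1k}$;
- $\int\psi=0$, since each large level contributes at least $(\int\psi)^2$ to Parseval's sum for $\mathbf 1_{[-1,2]}$.

The Besov ball associated with this basis is

$$\mathcal B^s_{2,\infty}(R):=\Big\{h\in\mathbb L_2:\ \sup_{j\in\mathbb N}\,2^{2js}\sum_{j'\ge j}\sum_{k\in\mathbb Z}\langle h,\psi_{j'k}\rangle^2\le R^2\Big\}.$$

**Definition 2.1.** *Let $\frac14<s_\star<s^\star$, $C>0$ and $v_n:=nl_n$. Among the pairs $(\vec p,\vec q)\in\mathcal D(R)^{2M}$,*

- *the null hypothesis $\Theta_0(R)$ consists of those with $\vec p=\vec q$;*
- *the alternative $\Theta_1^\star(R,C,v_n)$ consists of those for which there is $s\in[s_\star,s^\star]$ such that $p_l-q_l\in\mathcal B^s_{2,\infty}(R)$ for every $l$, and $\|p_u-q_u\|_2\ge Cv_n^{-2s/(4s+1)}$ for some $u$.*

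*The risk of a test $\Delta$ is*

$$\mathcal R_n(\Delta,C):=\sup_{\Theta_0(R)}\mathbb P_{\vec p,\vec q}(\Delta=1)+\sup_{\Theta_1^\star(R,C,v_n)}\mathbb P_{\vec p,\vec q}(\Delta=0).$$

Below, "for large $n$" refers to a threshold that depends neither on $(\vec p,\vec q)$, nor on $s$, nor on the level $j$.

## 3 The adaptive test procedure $\Delta_t^\star$

The condition on the weights is that of [2].

**Assumption 1.** *There is $K\in(0,1)$ such that, for all $n$, every eigenvalue of $\Gamma^{(n)}:=\frac1n\sum_{i=1}^n\omega(i)\omega(i)^\top$ is at least $K$.*

**Definition 3.1.** *[Inverse mixing-weights]. For $1\le i\le n$, let $a(i)=(a_l(i))_{l\le M}:=(\Gamma^{(n)})^{-1}\omega(i)$.*

By Cramer's rule, these are the numbers defined through minors in [2]. Write $|\cdot|$ for the Euclidean norm. The definition and the bound $|\omega(i)|\le1$ give

$$\frac1n\sum_{i}a(i)\omega(i)^\top=\mathrm{Id},\qquad \frac1n\sum_i|a(i)|^2=\operatorname{tr}\big((\Gamma^{(n)})^{-1}\big)\le\frac MK,\qquad |a(i)|\le\frac1K. \tag{3.1}$$

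To a smoothness $s$ we attach the level $j(s)$ determined by

$$2^{j(s)-1}<v_n^{2/(4s+1)}\le2^{j(s)}. \tag{3.2}$$

Put $j^\star:=j(s^\star)$, $j_\star:=j(s_\star)$ and $\mathcal J_n:=\{j^\star,\dots,j_\star\}$. Both $j^\star$ and $j_\star-j^\star$ are of exact order $\ln n$. Conversely, for $j\in\mathcal J_n$, define $s_j$ by $2^j=v_n^{2/(4s_j+1)}$. Then

$$v_n^{-4s_j/(4s_j+1)}=2^{-2js_j}=2^{j/2}/v_n. \tag{3.3}$$

**Definition 3.2.** *[Test of Autin and Pouet]. For $j\in\mathcal J_n$ and $t>0$, let*

$$T_j:=\frac1{n^2}\sum_{i\ne i'}\sum_{l=1}^M\sum_{k\in\mathbb Z}a_l(i)a_l(i')\big(\phi_{jk}(Y_i)-\phi_{jk}(Z_i)\big)\big(\phi_{jk}(Y_{i'})-\phi_{jk}(Z_{i'})\big)$$

*and $t_n(j):=t\,v_n^{-4s_j/(4s_j+1)}$. The test is $\Delta_t^\star:=\max_{j\in\mathcal J_n}\mathbf 1_{\{T_j>t_n(j)\}}$.*

## 4 Adaptive minimax optimality of $\Delta_t^\star$

Theorems 1 and 2 of [2] assert that there exist constants $C_T(L,R,\|\phi\|_\infty)$ and $c_0(L,M,R,s^\star)$ for which the two theorems below hold. We prove them with

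$$C_T:=512\,B^2,\quad\text{where }B:=\max\big(R,(2L+1)\|\phi\|_\infty^2\big),\qquad\text{and}\qquad c_0:=2^{-1/4}\min(R,1).$$

These values are not optimized.

**Theorem 1** (Upper bound). *Let $R>0$ and let Assumption 1 hold. If $C>\big(2M(R^2+\sqrt{2C_T}/K)\big)^{1/2}$ and $MK^{-1}\sqrt{2C_T}<t<\frac{C^2}2-MR^2$, then*

$$\lim_{n\to\infty}\mathcal R_n(\Delta_t^\star,C)=0.$$

*Proof.* We first put $T_j$ in the form required by Lemma 1. Fix any $(\vec p,\vec q)\in\mathcal D(R)^{2M}$ and $j\in\mathcal J_n$. Set

$$d:=2^j,\qquad b:=\frac{4BM}K,\qquad \sigma_i^2:=\frac{4B|a(i)|^2}{bn},\qquad x_n:=\frac t{b\,l_n},$$

and consider the independent random vectors

$$X_i:=\frac1{\sqrt{bn}}\Big(a_l(i)\big(\phi_{jk}(Y_i)-\phi_{jk}(Z_i)\big)\Big)_{l,k}\in\ell^2(\{1,\dots,M\}\times\mathbb Z).$$

We have $\sum_k\phi_{jk}^2\le Bd$ almost everywhere. Moreover, for any density $f\le R$ and any $w=(w_{lk})$, orthonormality and the Cauchy–Schwarz inequality give

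$$\int\Big(\sum_{l,k}a_l(i)w_{lk}\phi_{jk}\Big)^2f\le R\sum_k\Big(\sum_la_l(i)w_{lk}\Big)^2\le B|a(i)|^2\|w\|^2 .$$

With $(\alpha-\beta)^2\le2\alpha^2+2\beta^2$ and (3.1), these bounds yield the hypotheses of Lemma 1:

$$\|X_i\|^2\le d\sigma_i^2,\qquad \mathbb E\langle X_i,w\rangle^2\le\sigma_i^2\|w\|^2,\qquad \sum_i\sigma_i^2\le1 .$$

By Definition 3.2 and the first identity in (3.1),

$$U:=\sum_{i\ne i'}\langle X_i,X_{i'}\rangle=\frac nb\,T_j,\qquad \mu:=\Big\|\sum_i\mathbb EX_i\Big\|^2=\frac nb\sum_{l,k}\langle p_l-q_l,\phi_{jk}\rangle^2. \tag{4.1}$$

In view of (3.3), the event $\{T_j>t_n(j)\}$ is therefore $\{U>x_n\sqrt d\}$.

It remains to check the range of deviations. We have $x_n^2=(t/b)^2\ln\ln n$, $\sigma_i^2\le1/(KMn)$ and

$$v_n^{2/(4s^\star+1)}\le d\le2v_n^{2/(4s_\star+1)}.$$

The last exponent is less than one because $s_\star>\frac14$. So $x_n/\sqrt d$ and $x_n\sqrt d\max_i\sigma_i$ tend to zero uniformly over $\mathcal J_n$. For large $n$, Lemma 1 thus gives $\mu-1\le\mathbb EU\le\mu$ and

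$$\mathbb P_{\vec p,\vec q}\big(|U-\mathbb EU|>x\sqrt{d+\mu}\big)\le2e^{-x^2/64}\qquad(0<x\le x_n). \tag{4.2}$$

Note that $e^{-x_n^2/64}=(\ln n)^{-\gamma}$, where

$$\gamma:=\frac{t^2}{64b^2}=\frac{t^2K^2}{2C_TM^2}.$$

The conditions on $t$ imply $\gamma>1$ and $C^2\ge R^2+2t$. Since $\operatorname{Card}(\mathcal J_n)=O(\ln n)$, the theorem follows from the next two propositions, one for each type of error.

**Proposition 4.1.** *For large $n$ and all $(\vec p,\vec q)\in\Theta_0(R)$,*

$$\mathbb P_{\vec p,\vec q}(\Delta_t^\star=1)\le2\operatorname{Card}(\mathcal J_n)(\ln n)^{-\gamma}.$$

*Proof.* Here $\mu=\mathbb EU=0$ at every level. Take $x=x_n$ in (4.2) and sum over $j\in\mathcal J_n$. □

**Proposition 4.2.** *For large $n$ and all $(\vec p,\vec q)\in\Theta_1^\star(R,C,v_n)$,*

$$\mathbb P_{\vec p,\vec q}(\Delta_t^\star=0)\le2(\ln n)^{-\gamma/16}.$$

*Proof.* Let $s$ and $u$ be as in Definition 2.1, and work at the level $j=j(s)\in\mathcal J_n$. By Parseval's identity and (3.2),

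$$\sum_k\langle p_u-q_u,\phi_{jk}\rangle^2\ge\|p_u-q_u\|_2^2-R^22^{-2js}\ge(C^2-R^2)\,v_n^{-4s/(4s+1)}\ge2t\,\frac{2^{(j-1)/2}}{v_n}.$$

Hence $\mu\ge\sqrt2\,x_n\sqrt d$ by (4.1). Using $\sqrt{d+\mu}\le\sqrt d+\sqrt\mu$, we get, for large $n$,

$$\frac1\mu\Big(1+x_n\sqrt d+\frac{x_n}4\sqrt{d+\mu}\Big)\le\frac5{4\sqrt2}+\frac1{x_n\sqrt d}+\frac14\Big(\frac{x_n}{\sqrt d}\Big)^{1/2}<1.$$

If $\Delta_t^\star=0$, then $U\le x_n\sqrt d$, and so

$$\mathbb EU-U\ge\mu-1-x_n\sqrt d>\frac{x_n}4\sqrt{d+\mu}.$$

Now apply (4.2) with $x=x_n/4$. This proves the proposition, and with it Theorem 1. □

We turn to the lower bound, which shows that no test avoids the loss $l_n$.

**Theorem 2** (Lower bound). *Let $R>0$ and $0<C<c_0$. Then, the infimum being taken over all tests,*

$$\lim_{n\to\infty}\ \inf_\Delta\mathcal R_n(\Delta,C)=1.$$

**Remark 4.1.** *Assumption 1 is not needed here. Since $s^\star>\frac14$, our $c_0$ exceeds the value $2^{-s^\star}M^{-1/2}\min(R,2^{-1/4})$ given in [2] for the Haar basis.*

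*Proof.* The test $\Delta\equiv0$ has risk at most one, so only a bound from below is required. Let $r:=\min(R,1)$ and $A:=2/r^2\ge2$. Let $p$ be the uniform density on $I:=[-\frac12,A-\frac12]$.

Draw $j$ uniformly among the $N:=j_\star-j^\star$ levels $j^\star,\dots,j_\star-1$. By (3.2), each of them has $s_j\in[s_\star,s^\star]$. Then draw independent Rademacher signs $\zeta_k$ and set

$$h:=\rho_j2^{-j/2}\sum_{k=1}^{2^j}\zeta_k\psi_{jk},\qquad \rho_j:=C2^{-js_j}.$$

We have $\int h=0$ and $\|h\|_\infty\le(2L+1)\|\psi\|_\infty C2^{-j^\star s_\star}$. So for large $n$, the function $h$ is supported in $I$ and $|h|\le1/A$. Then $p$ and $p+h$ are densities bounded by $2/A=r^2$. Their $\mathbb L_2$-norms are thus at most $r$, and both belong to $\mathcal D(R)$.

By (3.3), $\|h\|_2=\rho_j=Cv_n^{-2s_j/(4s_j+1)}$. Also $h\in\mathcal B^{s_j}_{2,\infty}(R)$, because $h$ involves only the level $j$ and $2^{js_j}\rho_j=C\le R$. Hence taking $p_l=p$ and $q_l=p+h$ for all $l$ gives a point of $\Theta_1^\star(R,C,v_n)$. At this point $f_i=p$ and $g_i=p+h$, whatever the weights.

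Let $\mathbb E_0$ be the expectation at the null point where $p_l=q_l=p$ for all $l$. The likelihood ratio is $\Lambda_h:=\prod_{i=1}^n(1+Ah(Z_i))$. Its average $\Lambda$ over $h$ satisfies $\mathbb E_0\Lambda=1$, so for any test $\Delta$,

$$\mathcal R_n(\Delta,C)\ge\mathbb E_0\big[\Delta+(1-\Delta)\Lambda\big]\ge1-\mathbb E_0|\Lambda-1|\ge1-\sqrt{\mathbb E_0\Lambda^2-1}. \tag{4.3}$$

If $h'$ is an independent copy of $h$, then $\mathbb E_0\Lambda^2$ is the average over $(h,h')$ of

$$\mathbb E_0(\Lambda_h\Lambda_{h'})=\big(1+A\langle h,h'\rangle\big)^n\le e^{nA\langle h,h'\rangle}.$$

The base of the power is nonnegative, since it equals $A\int(p+h)(p+h')$. When the levels of $h$ and $h'$ differ, $\langle h,h'\rangle=0$. When both equal $j$, we have $\langle h,h'\rangle=\rho_j^22^{-j}\sum_k\zeta_k\zeta'_k$, and the average of the exponential over the signs is

$$\cosh\big(nA\rho_j^22^{-j}\big)^{2^j}\le\exp\Big(\frac{n^2A^2\rho_j^4}{2^{j+1}}\Big)=\exp\Big(\frac{A^2C^4}{2l_n^2}\Big)=(\ln n)^{(C/c_0)^4}.$$

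Here we used $\cosh y\le e^{y^2/2}$ and (3.3). The two levels coincide with probability $1/N$, and $N$ is of order $\ln n$. Therefore

$$\mathbb E_0\Lambda^2-1\le N^{-1}(\ln n)^{(C/c_0)^4}\longrightarrow0,$$

and (4.3) concludes the proof. □

## 5 Appendix

We now prove the deviation bound behind (4.2). The vectors need not be centered or identically distributed.

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent random vectors in a real separable Hilbert space $H$. Suppose that $d\ge3$ and $\sigma_1,\dots,\sigma_n\ge0$ satisfy*

$$\|X_i\|^2\le d\sigma_i^2\ \text{ a.s.},\qquad \mathbb E\langle X_i,w\rangle^2\le\sigma_i^2\|w\|^2\ \text{ for all }w\in H,\qquad \sum_i\sigma_i^2\le1.$$

*Put $U:=\sum_{i\ne i'}\langle X_i,X_{i'}\rangle$ and $\mu:=\|\sum_i\mathbb EX_i\|^2$. Then $\mu-1\le\mathbb EU\le\mu$. If $0<x\le\sqrt d$ and $x\sqrt d\max_i\sigma_i\le1$, then*

$$\mathbb P\big(|U-\mathbb EU|>x\sqrt{d+\mu}\big)\le2e^{-x^2/64}.$$

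*Proof.* Write $m_i:=\mathbb EX_i$ and $V:=d+\mu$. From $\|m_i\|^4=(\mathbb E\langle X_i,m_i\rangle)^2\le\sigma_i^2\|m_i\|^2$ we get $\|m_i\|\le\sigma_i$. By (1.1), $\mathbb EU=\mu-\sum_i\|m_i\|^2$, which gives the first claim.

Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$, and let $U_i:=\mathbb E(U\mid\mathcal F_i)$. By independence, $U_i$ is obtained from $U$ by replacing $X_k$ with $m_k$ for every $k>i$. Hence

$$U_i-U_{i-1}=2\langle X_i-m_i,W_i\rangle,\qquad W_i:=\sum_{k<i}X_k+\sum_{k>i}m_k .$$

Identity (1.1), applied to $(X_1,\dots,X_{i-1},m_i,\dots,m_n)$, reads

$$\|W_i+m_i\|^2=U_{i-1}+\sum_{k<i}\|X_k\|^2+\sum_{k\ge i}\|m_k\|^2\le U_{i-1}+d. \tag{5.1}$$

Let $\tau$ be the first $i$ such that $|U_i-U_0|>x\sqrt V$, with $\tau:=n$ if there is none. On the event $\{i\le\tau\}$, the right-hand side of (5.1) is at most $\mu+x\sqrt V+d\le2V$. As $V\ge3$, on this event

$$\|W_i\|\le\sqrt{2V}+1\le2\sqrt V.$$

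Both $W_i$ and $\{i\le\tau\}$ are $\mathcal F_{i-1}$-measurable, and $X_i$ is independent of $\mathcal F_{i-1}$. So the stopped increments $D_i:=(U_i-U_{i-1})\mathbf 1_{\{i\le\tau\}}$ satisfy

$$\mathbb E(D_i\mid\mathcal F_{i-1})=0,\qquad \mathbb E(D_i^2\mid\mathcal F_{i-1})\le16V\sigma_i^2,\qquad |D_i|\le8\sigma_i\sqrt{dV}.$$

Take $\lambda:=\pm x/(32\sqrt V)$, so that $|\lambda D_i|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E(e^{\lambda D_i}\mid\mathcal F_{i-1})\le1+16V\lambda^2\sigma_i^2\le e^{x^2\sigma_i^2/64}.$$

Conditioning successively gives $\mathbb Ee^{\lambda(U_\tau-U_0)}\le e^{x^2/64}$.

Finally, $|U-\mathbb EU|>x\sqrt V$ implies $|U_\tau-U_0|>x\sqrt V$. By Markov's inequality, used once for each sign of $\lambda$, the latter event has probability at most $2e^{-x^2/32}e^{x^2/64}=2e^{-x^2/64}$. □
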